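\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,natbib,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Score}{\textup{\textsc{Score}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Change-Point Localisation in Independent Data\\ via Black-Box Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be trained to say whether a window of $n$ observations contains a change. It has been an open question whether a bound on its misclassification rate can be turned into a guarantee for locating changes. We show that for independent observations it can, for an arbitrary classifier and with no first-order loss in the error exponent. Suppose that the classifier has both error probabilities at most $e^{-K}$ when a change lies $m$ observations from the end of its window, where $K\leq m$ is sufficiently large. Using only the labels it gives to rearrangements of one sequence of length $n^*$, we recover the number of such changes and place each in an interval of length $\ell$ with error probability at most $4e^{-(1-\delta)K\ell/m}+\eta$. The distributions are unknown and unrestricted, and segments need only have length $C_\delta n\{1+\log(n^*/\eta)/K\}$. In the worst case the exponent cannot be improved, both terms in the segment length are needed, independence cannot be dropped, and sliding the classifier along the data incurs an error of order $m$. For Gaussian changes in mean covered by a suitable training distribution, a network fitted to binary labels by empirical risk minimisation yields the minimax localisation rate with no logarithmic factor. We also give an online counterpart. The constant $C_\delta$ is very large, and our contribution is theoretical.

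\medskip
\noindent\textbf{\textit{Keywords---}} Bagging; Boosting; Classification; CUSUM; Error exponents; Neural networks
\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who suspects that a sequence has changed usually wants to know how many changes there were and where they happened. When the distributions on the two sides of a change are known, it can be located by accumulating log-likelihood ratios \citep{hinkley}. For Gaussian changes in mean, the best possible accuracy is well understood even when the means are unknown \citep{verzelen}. In many applications no such model is available.

\citet{lffw} proposed to replace the model by labelled examples. They train a neural network to classify windows of length $n$ according to whether they contain a change, and they bound its misclassification rate. To locate changes, they slide the network along the sequence and average its labels. Their localisation theorem covers a CUSUM classifier and does not cover the trained network. The obstacle they identify is that overlapping windows are dependent and do not follow the training distribution. In their discussion they ask how the guarantee of an offline classifier can be carried over to a location estimator or an online procedure. They also ask how one network can serve for sequences of different lengths.

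We answer the first question for independent observations, and the second for sequences that are long compared with the window. Informally, if a classifier needs $m$ post-change observations to reach error probability $e^{-K}$, then it can be used to locate the change to within $O(m/K)$ observations. Moreover, the probability of missing the change with an interval of length $\ell$ decays like $e^{-K\ell/m}$. This is the exponent that the likelihood ratio would achieve if the classifier were an optimal test for a Gaussian change in mean. We assume nothing about the architecture or training of the classifier, the sample space or the type of change.

The main difficulty is a shortage of data. The distributions around a change are known only through the two adjacent segments, and we want to allow segments whose length is a constant multiple of $n$. Such segments supply a bounded number of disjoint inputs to the classifier. From them we must learn how to judge stretches of data about $K$ times shorter than those the classifier is known to handle. We do this by learning a score for single observations, reusing the same data in many inputs. The key step is a form of bagging that makes an arbitrary function stable enough for this reuse while preserving exponentially small error probabilities.

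Several recent methods combine classifiers with change-point analysis. \citet{xu} extend the representation and generalisation results of \citet{lffw} to convolutional networks, again for the classification of windows. \citet{londschien} and \citet{kanrar} fit classifiers of single observations to the sequence under study. \citet{hore} build distribution-free confidence sets for a change-point from a supplied score, and \citet{hsu} build sequential tests and detectors from a classifier of single observations. Accuracy guarantees in this second group of papers start from an informative score or classifier for single observations. Here the only premise is the accuracy of one binary label per window.

Passing from a test on many observations to a function of one is a familiar problem in computer science. The hybrid argument \citep{gm} yields a bounded function whose mean changes by about $1/m$, which guarantees localisation only to within $O(m^2)$. \citet{mpv} and \citet{dwork} give much finer descriptions of the power of efficient tests between two fixed product distributions. Their results concern computational cost and additive errors in the distinguishing advantage. Our concern is with error exponents when the distributions are unknown and only $O(n)$ observations exist. We credit further ideas where they are used.

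We write $[n]=\{1,\ldots,n\}$, $x_+=\max(x,0)$ and $Pf=\int f\,dP$. The $k$-fold product of $P$ is $P^k$, the Kullback--Leibler divergence is $\KL$, and the standard normal distribution function is $\Phi$. Observations lie in a measurable space $\mathcal X$, and all functions are measurable. Proofs are in the appendix.

\section{Change-point classifiers}\label{sec:setting}

Fix a classifier $\psi:\mathcal X^n\to\{0,1\}$ and an integer $K\in[n]$. For distributions $P,Q$ on $\mathcal X$ and $m\in[n-1]$, its two error probabilities are
\[
\alpha(P)=P^n(\psi=1),\qquad \beta_m(P,Q)=(P^{n-m}\otimes Q^m)(\psi=0).
\]
We say that $\psi$ \emph{detects $(P,Q)$ with lag $m$} if both are at most $e^{-K}$. If $m_0$ is the smallest such lag, we define the \emph{exponent} of $\psi$ at $(P,Q)$ by
\[
I(P,Q)=\min\{1,K/m_0\}.
\]
We set $I(P,Q)=0$ if there is no such lag. A positive exponent is at least $K/n$.

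A bound on the misclassification rate implies that most changes are detected. Draw $(P,Q,\tau)$ from a prior $\pi$ and let $Y$ be an independent fair coin. Draw $\boldsymbol X$ from $P^n$ if $Y=0$ and from $P^\tau\otimes Q^{n-\tau}$ if $Y=1$. If $\PP(\psi(\boldsymbol X)\neq Y)\leq\rho$, then $\alpha+\beta_{n-\tau}$ has mean at most $2\rho$ under $\pi$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\pi\{\psi\text{ does not detect }(P,Q)\text{ with lag }n-\tau\}\leq 2\rho e^{K}.
\end{equation}
One may therefore think of $K$ as $\frac12\log(1/\rho)$.

A \emph{black-box procedure} is a possibly randomised procedure that sees the data only through values $\psi(X_{i_1},\ldots,X_{i_n})$, for distinct indices $i_1,\ldots,i_n$ of its choice. All our procedures are of this kind. They are given $K$, but not the distributions or the lags.

\section{CUSUM statistics can be learnt from short segments}\label{sec:score}

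\subsection{Bagging twice}

For $S\subseteq[M]$, let $S'$ be a uniformly random subset of $S$, and let $S''$ be a uniformly random subset of $S'$. Given a function $H$ on subsets of $[M]$, define
\begin{equation}\label{eq:Z}
U(S)=\log\E e^{H(S')},\qquad Z(S)=-\log\E e^{-U(S')}.
\end{equation}
Thus $e^Z$ is a harmonic mean of arithmetic means of $e^H$.

\begin{lemma}\label{lem:bag}
Suppose that $H$ takes values in $[0,\lambda]$. Then for every $S\subseteq[M]$:
\begin{enumerate}
\item[(a)] $e^{Z(S)}\leq\E e^{H(S'')}$ and $e^{-Z(S)}\leq\E e^{-H(S'')}$;
\item[(b)] $|Z(S)-Z(S\setminus\{i\})|\leq\log2$ for all $i\in S$, and
\[
\sum_{i\in S}\{Z(S)-Z(S\setminus\{i\})\}^2\leq4\lambda .
\]
\end{enumerate}
\end{lemma}

Ordinary bagging also stabilises an arbitrary function \citep{soloff}, but it bounds this sum of squares only by a multiple of $\lambda^2$. Replacing $\lambda^2$ by $\lambda$ is what gains the factor $K$ in localisation. The two opposite smoothings in \eqref{eq:Z} are analogous to the regularisation of \citet{lasry}, and (b) resembles a property of the convex distance of \citet{talagrand}. \citet{linder} use subsets of the data to control the largest leave-one-out difference of a black box, for purposes of privacy.

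\subsection{A score of the right order}

We apply Lemma~\ref{lem:bag} with $H$ equal to $\lambda$ times the output of a test. The score of a point $x$ is then the average change in $Z$ caused by adding $x$ to a mixture of pre-change and post-change observations. This is a Shapley value, written in the integral form of \citet{owen}.

\begin{lemma}\label{lem:weak}
Let $1\leq\lambda\leq m$ and $\varphi:\mathcal X^m\to\{0,1\}$. There is a randomised procedure that takes $32m$ independent observations from each of $P$ and $Q$ and returns $g:\mathcal X\to[-1,1]$ with the following property. If $P^m(\varphi=1)\leq e^{-\lambda}$ and $Q^m(\varphi=0)\leq e^{-\lambda}$, then with probability at least $1-10e^{-\lambda/3072}$,
\[
Qg-Pg\geq\frac{\lambda}{200m},\qquad \max\{Pg^2,Qg^2\}\leq\frac{4\lambda}{m}.
\]
The value $g(x)$ is computed from $O(m^6e^{18\lambda})$ evaluations of $\varphi$ on $x$ and the given observations.
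\end{lemma}

The squared signal-to-noise ratio of $g$ is at least of order $\lambda/m$, although the sample size does not grow with $\lambda$.

\subsection{A score with the right exponent}

To remove the constant factor we use boosting \citep{freund}, in the manner of the hard-core lemma of \citet{impagliazzo}. Given a score $f$, we tilt $P$ and $Q$ towards each other by exponentials of $f$. As long as $f$ falls short of the exponent of $\psi$, the classifier still separates the tilted distributions, after a truncation. Lemma~\ref{lem:weak} then supplies a correction to $f$. Each correction gains a fixed fraction of the exponent, so the number of rounds does not depend on $n$ or $K$. Held-out data are used to choose the tuning parameters. The resulting procedure, which we call \Score, is specified in Appendix~\ref{app:score}.

\begin{theorem}\label{thm:score}
For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that the following holds. Let $C\leq K\leq n$, $\eta\in(0,1)$ and $D\geq Cn\{1+\log(D/\eta)/K\}$. Given $D$ independent observations from each of $P$ and $Q$, the black-box procedure \Score\ returns either $\varnothing$ or a function $f:\mathcal X\to\mathbb R$, and satisfies:
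\begin{enumerate}
\item[(a)] If $P=Q$, then it returns $\varnothing$ with probability at least $1-\eta$.
\item[(b)] If $I=I(P,Q)>0$, then with probability at least $1-\eta$ it returns a function $f$ such that, for some $s\in(0,1)$,
\begin{equation}\label{eq:mgf}
Pe^{f/s}\leq e^{-(1-\delta)I},\qquad Qe^{-f/(1-s)}\leq e^{-(1-\delta)I}.
\end{equation}
\end{enumerate}
Running \Score, or evaluating $f$ at a point, takes at most $(De^K)^C$ evaluations of $\psi$.
\end{theorem}

By \eqref{eq:mgf}, the sign of a sum of $\ell$ scores distinguishes $P^\ell$ from $Q^\ell$ with error probabilities at most $e^{-(1-\delta)I\ell}$. This holds for every $\ell$, including values much smaller than the lag.

\section{Localisation error of change-point classifiers}\label{sec:loc}

\subsection{Arbitrary classifiers}

Let $X_1,\ldots,X_{n^*}$ be independent and let $0=\tau_0<\tau_1<\cdots<\tau_\nu<\tau_{\nu+1}=n^*$, where $\nu\geq0$. Suppose that $X_i\sim P_r$ for $\tau_r<i\leq\tau_{r+1}$, and write $I_r=I(P_{r-1},P_r)$. Algorithm~\ref{alg} learns a score from the data on either side of a stretch of the sequence, and then accumulates it within that stretch.

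\begin{algorithm}[htbp]
\caption{Localisation from a black-box classifier}\label{alg}
\KwIn{data $X_1,\ldots,X_{n^*}$, classifier $\psi$, parameters $K$, $\delta$ and $D$.}
Form the blocks $\mathcal B_j=\{(j-1)D+1,\ldots,jD\}$ for $1\leq j\leq\lfloor n^*/D\rfloor$\;
For $2\leq j\leq\lfloor n^*/D\rfloor-2$, apply \Score\ to the data in $\mathcal B_{j-1}$ and $\mathcal B_{j+2}$, and flag $j$ if it returns a function $f_j$\;
Let $\hat\nu$ be the number of maximal runs of two or more consecutive flagged indices\;
\For{$r\in[\hat\nu]$}{
Let $j$ be the second index of the $r$th run, and put $\mathcal W=\mathcal B_j\cup\mathcal B_{j+1}$\;
Compute $S_t=\sum_{i\in\mathcal W,\,i\leq t}f_j(X_i)$ for $t\in\mathcal W$, and take $\hat\tau_r\in\argmin_{t\in\mathcal W}S_t$\;
For $\ell\geq1$, set $\mathcal C_r(\ell)=\{t\in\mathcal W: S_u>S_t\text{ for all }u\in\mathcal W\text{ with }|u-t|\geq\ell\}$\;
}
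\KwOut{$\hat\nu$, estimates $\hat\tau_r$ and confidence sets $\mathcal C_r(\ell)$.}
\end{algorithm}

Two points at distance $\ell$ or more cannot both belong to $\mathcal C_r(\ell)$, so this set lies within $\ell$ consecutive integers. Also, $\tau_r\in\mathcal C_r(\ell)$ implies $|\hat\tau_r-\tau_r|<\ell$. The following is our main result.

\begin{theorem}\label{thm:main}
For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that the following holds. Let $\psi$ be any classifier, $C\leq K\leq n$, $\eta\in(0,1)$ and
\[
D=\Bigl\lceil Cn\Bigl\{1+\frac{\log(n^*/\eta)}{K}\Bigr\}\Bigr\rceil .
\]
In the model above, suppose that $\tau_r-\tau_{r-1}\geq6D$ for all $r\in[\nu+1]$ and that $I_r>0$ for all $r\in[\nu]$. Then there is an event $\Omega$ of probability at least $1-\eta$ on which $\hat\nu=\nu$, and for every $r\in[\nu]$ and integer $\ell\geq1$,
\[
\PP\bigl(\Omega,\ |\hat\tau_r-\tau_r|\geq\ell\bigr)\leq\PP\bigl(\Omega,\ \tau_r\notin\mathcal C_r(\ell)\bigr)\leq4e^{-(1-\delta)I_r\ell}.
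\]
The algorithm evaluates $\psi$ at most $n^*(De^K)^C$ times.
\end{theorem}

Suppose, for instance, that $K$ is of order $\log n$ and that $n^*/\eta$ is polynomial in $n$. Then segments of length $O(n)$ suffice, and the number of evaluations is polynomial in $n$. The next result shows that the main features of the theorem cannot be improved in general.

\begin{proposition}\label{prop:lower}
Let $K\in[n]$.
\begin{enumerate}
\item[(a)] \emph{Exponent.} For $K\leq m<n$, there are a classifier and unit-variance Gaussian laws $P,Q$ with $I(P,Q)\geq K/m$ for which the following holds. Any confidence set contained in $\ell$ consecutive integers, even one that uses $P$ and $Q$, misses the change-point with probability at least $\Phi(-\sqrt{2K\ell/m})$ at one of any two locations that are $\ell$ apart.
\item[(b)] \emph{Spacing of order $n$.} There is a classifier that detects a pair $(P,Q)$ without error, but for which no black-box procedure can distinguish no change from a change followed by fewer than $n-1$ observations.
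\item[(c)] \emph{The logarithmic term.} For even $n$, there are Gaussian laws $P,Q$ and a classifier that detects both $(P,Q)$ and $(Q,P)$ for which the following holds. Let $n^*=(k+2)h$ for positive integers $k$ and $h\leq n\log(k)/(64K)$. Any test of no change against two changes $P\to Q\to P$, with all segments of length at least $h$, has worst-case error probabilities summing to at least $1-k^{-1/4}$.
\item[(d)] \emph{Sliding windows and dependence.} For $m\leq n/2$, there is a classifier that detects a pair $(P,Q)$ with lag $m$ without error, and for which the following holds. If the change-point is uniform on $m$ consecutive locations, then any set of at most $\ell$ points computed from the labels of contiguous windows contains it with probability at most $2\ell/m$. There is a version of this example with $1$-dependent observations in which the bound applies to every black-box procedure.
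\end{enumerate}
\end{proposition}

Since $\Phi(-\sqrt{2x})=e^{-(1+o(1))x}$ as $x\to\infty$, part (a) matches the exponent of Theorem~\ref{thm:main}. Part (d) applies to Algorithm~1 of \citet{lffw}. It shows that rearranging the data is essential if detection is the only premise.

\subsection{Trained neural networks}

We now return to the change-in-mean model of \citet{lffw}. Fix constants $a>0$ and $A\geq1$. Let $\pi$ be a prior on $(\mu_{\mathrm L},\mu_{\mathrm R},\tau)$ and write $\Delta=|\mu_{\mathrm L}-\mu_{\mathrm R}|$. Assume that, almost surely,
\begin{equation}\label{eq:prior}
\frac{\Delta\sqrt{\tau(n-\tau)}}{n}>B:=a\sqrt{\frac{\log n}{n}},\qquad
\pi\Bigl(n-\tau\leq\frac{A\log n}{\Delta^2}\Bigm|\mu_{\mathrm L},\mu_{\mathrm R}\Bigr)\geq\frac1A .
\end{equation}
The second condition asks that large jumps are sometimes shown near the end of the window. It holds for some $A$ if $\Delta\sqrt{\tau(n-\tau)}/n=O(B)$ and the conditional law of $\tau$ is symmetric about $n/2$. The locations and jump sizes in the simulations of \citet[Section~5]{lffw} have these properties.

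Generate $N$ independent labelled windows as in Section~\ref{sec:setting}, with $P=\mathcal N(\mu_{\mathrm L},1)$ and $Q=\mathcal N(\mu_{\mathrm R},1)$. Let $h_{\mathrm{ERM}}$ minimise the empirical misclassification rate among ReLU network classifiers with one hidden layer of width $4\lfloor\log_2n\rfloor$. By \citet[Theorem~4.3]{lffw}, with probability at least $1-1/n$ its misclassification rate is at most
\begin{equation}\label{eq:erm}
2\lfloor\log_2n\rfloor e^{-nB^2/24}+C_0\sqrt{\frac{n\log^2(n)\log N+\log n}{N}},
\end{equation}
where $C_0$ is a universal constant.

\begin{corollary}\label{cor:erm}
There are $\kappa,c,C>0$, depending only on $a$ and $A$, such that the following holds for $n\geq C$. Assume \eqref{eq:prior} and $N\geq n^{1+a}$. Consider a new sequence of length $n^*\leq n^A$ with independent $\mathcal N(0,1)$ noise, $\nu$ change-points and segments of length at least $Cn$. Let its segment means $\mu^{(0)},\ldots,\mu^{(\nu)}$ be independent of the noise and the training data. Suppose that each pair $(\mu^{(r-1)},\mu^{(r)})$ has density at most $A$ with respect to the law of $(\mu_{\mathrm L},\mu_{\mathrm R})$, and put $\Delta_r=|\mu^{(r)}-\mu^{(r-1)}|$.

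Run Algorithm~\ref{alg} with $\psi=h_{\mathrm{ERM}}$, $K=\lfloor\kappa\log n\rfloor$, $\delta=1/2$, and $D$ as in Theorem~\ref{thm:main} with $\eta=1/n$. Then there is an event $\Omega$ of probability at least $1-2/n-2A^2\nu n^{-\kappa}$ on which $\hat\nu=\nu$, and
\[
\PP\bigl(\Omega,\ \min(\Delta_r^2,1)\,|\hat\tau_r-\tau_r|\geq x\bigr)\leq4e^{-cx}\qquad\text{for all }r\in[\nu],\ x>0 .
\]
\end{corollary}

When $\nu=o(n^\kappa)$ and the jumps are bounded, each change is thus located to within $O_{\PP}(\Delta_r^{-2})$, which is the minimax rate \citep{verzelen}. For comparison, Theorem~A.6 of \citet{lffw} reaches this rate up to a logarithmic factor for the CUSUM classifier itself, with the smaller spacing $2n$.

\section{Online detection}\label{sec:online}

The online question is easier, because at low false alarm rates the delay exceeds the lag and a vote is enough. Consider an independent stream with $X_i\sim P$ for $i\leq\tau$ and $X_i\sim Q$ afterwards. Fix $\gamma\geq2$ and $\delta\in(0,1/4]$, and put $q=\lceil\log(n\gamma)/\{(1-2\delta)K\}\rceil$.

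At each time $t\geq qn$ and for each $m\in[n-1]$, cut the latest $qm$ observations into $q$ pieces of length $m$. Cut the preceding $q(n-m)$ observations into $q$ pieces of length $n-m$. Join each earlier piece to a later one, giving $q$ disjoint inputs to $\psi$. Raise an alarm if, for some $m$, at least $(1-\delta)q$ of these inputs receive the label $1$.

\begin{proposition}\label{prop:online}
Suppose that $K\geq2/\delta$.
\begin{enumerate}
\item[(a)] If $\alpha(P)\leq e^{-K}$, then the probability of an alarm at any given time $t\leq\tau$ is at most $1/\gamma$.
\item[(b)] If $\psi$ detects $(P,Q)$ with lag $m$ and $\tau\geq qn$, then there is an alarm at time $\tau+qm$ with probability at least $1-\gamma^{-\delta/2}$.
\item[(c)] For each $m\in[n-1]$, there is a classifier that detects some $(P,Q)$ with lag $m$ and for which the following holds. Any rule whose alarm probability at each time is at most $1/\gamma$ under no change raises an alarm in $(\tau,\tau+w]$ with probability at most $we^{wK/m}/\gamma$.
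\end{enumerate}
\end{proposition}

As $\gamma\to\infty$, the delay $qm$ is therefore within a factor $(1+o(1))/(1-2\delta)$ of the worst-case optimum $(m/K)\log\gamma$.

\section{Discussion}\label{sec:discussion}

For independent observations, learning whether a window contains a change is enough to learn where changes are. Through \eqref{eq:markov} and Theorem~\ref{thm:main}, any sufficiently small bound on the misclassification rate gives a localisation bound for most changes drawn from the training prior. This applies to convolutional networks and tree ensembles as much as to the network in Corollary~\ref{cor:erm}, and no retraining is needed when the sequence length changes.

The results have three limitations. First, the constants are very large. In our proof, $C$ grows doubly exponentially in $1/\delta^2$, and we have not run the procedure. Secondly, the classifier must be accurate for the changes that occur, and optimality holds in the worst case over classifiers with a given exponent. An inefficient classifier need not give efficient estimates. Thirdly, Proposition~\ref{prop:lower}(d) excludes a fully general extension to dependent data. It would be interesting to know whether training on spliced stretches of a dependent series restores the sharp exponent.

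\appendix
\section{Proofs}

\subsection{The proof of Lemma~\ref{lem:bag}}

(a) A harmonic mean is at most the corresponding arithmetic mean. Hence $e^{Z(S)}\leq\E e^{U(S')}=\E e^{H(S'')}$ and
\[
e^{-Z(S)}=\E\bigl[1/\E\{e^{H(S'')}\mid S'\}\bigr]\leq\E e^{-H(S'')}.
\]

(b) Let $F$ be any set function with values in an interval of length $\lambda$, and put $\mathcal TF(S)=\log\E e^{F(S')}$. Let $\mu$ be the law of a random set $A\subseteq S$ with probabilities proportional to $e^{F(A)}$. For $i\in S$,
\[
\mathcal TF(S\setminus\{i\})-\mathcal TF(S)=\log\{2\mu(i\notin A)\}\leq\min\{\log2,\ 2\mu(i\notin A)-1\}.
\]
The density of $\mu$ with respect to the uniform law is at most $e^\lambda$, so its divergence from that law is at most $\lambda$. This divergence is at least the sum of the divergences of the coordinate marginals. By Pinsker's inequality, $\sum_{i\in S}\{2\mu(i\notin A)-1\}^2\leq2\lambda$. Therefore
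\begin{equation}\label{eq:onesided}
\mathcal TF(S\setminus\{i\})-\mathcal TF(S)\leq\log2,\qquad \sum_{i\in S}\{\mathcal TF(S\setminus\{i\})-\mathcal TF(S)\}_+^2\leq2\lambda .
\end{equation}

Now $U=\mathcal TH$ takes values in $[0,\lambda]$, and $Z=-\mathcal T(-U)$. By \eqref{eq:onesided} with $F=-U$, the numbers $\{Z(S)-Z(S\setminus\{i\})\}_+$ are at most $\log2$, and their squares sum to at most $2\lambda$. For the other sign, let $\mu$ correspond to $F=-U$. By Jensen's inequality,
\[
Z(S\setminus\{i\})-Z(S)=-\log\E_\mu e^{U(A)-U(A\setminus\{i\})}\leq\E_\mu\{U(A\setminus\{i\})-U(A)\}_+ .
\]
Apply \eqref{eq:onesided} with $F=H$ at each set $A$, and use Jensen's inequality again. The right-hand sides are at most $\log2$, and their squares sum to at most $2\lambda$. \qed

\subsection{The proof of Lemma~\ref{lem:weak}}

For $|y|\leq1/3$ we have $\log(1+y-y^2)\geq y-y^2-(y-y^2)^2\geq y-3y^2$. Hence any random variable $y$ with $|y|\leq1/3$ satisfies
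\begin{equation}\label{eq:selfnorm}
\E\exp(y-3y^2)\leq\exp(\E y-\E y^2).
\end{equation}

\emph{Step 1: an exact score.} Put $M=32m$, and denote the samples by $X_1,\ldots,X_M\sim P$ and $Y_1,\ldots,Y_M\sim Q$. A \emph{configuration} is a vector $w\in(\mathcal X\cup\{*\})^M$, where $*$ marks an empty position. Let $w^{i\leftarrow x}$ be $w$ with its $i$th entry replaced by $x$.

For a set $S$ of occupied positions, let $H(S)$ be $\lambda$ times the value of $\varphi$ on the first $m$ entries of $w$ indexed by $S$, with $H(S)=0$ if $|S|<m$. Let $Z(w)$ be the value of $Z$ in \eqref{eq:Z} at the set of all occupied positions. Emptying position $i$ corresponds to removing $i$ from this set, so Lemma~\ref{lem:bag} applies to the differences $Z(w)-Z(w^{i\leftarrow *})$. Define
\[
d_i(x;w)=\ind\{w_i=*\}\{Z(w^{i\leftarrow x})-Z(w)\}\in[-1,1].
\]

For $t\in[0,1]$, let $\omega_1,\ldots,\omega_M$ independently take the values $0$, $1$ and $*$ with probabilities $(1-t)/2$, $t/2$ and $1/2$. Let $W_i$ be $X_i$, $Y_i$ or $*$ accordingly. Write $\E_t$ for the average over $\omega$ with the data held fixed, and abbreviate $d_i(x)=d_i(x;W)$. Set
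\[
g_0(x)=\frac1M\int_0^1\E_t\sum_{i=1}^Md_i(x)\,dt .
\]

\emph{Step 2: two identities.} Let $F(t)=\E_tZ(W)$. The event $\{\omega_i=*\}$ has probability $1/2$ and is independent of the other coordinates of $\omega$. Therefore
\[
F'(t)=\frac12\sum_i\E_t\{Z(W^{i\leftarrow Y_i})-Z(W^{i\leftarrow X_i})\}=\E_t\sum_i\{d_i(Y_i)-d_i(X_i)\}.
\]
With $S_Y=\int_0^1\E_t\sum_id_i(Y_i)\,dt$ and $S_X=\int_0^1\E_t\sum_id_i(X_i)\,dt$, this gives $S_Y-S_X=F(1)-F(0)$. The same independence and Lemma~\ref{lem:bag}(b) give, for every realisation of the data,
\begin{equation}\label{eq:energy}
\E_t\sum_i\{t\,d_i(Y_i)^2+(1-t)\,d_i(X_i)^2\}=\E_t\sum_{i:\,\omega_i\neq*}\{Z(W)-Z(W^{i\leftarrow*})\}^2\leq4\lambda .
\end{equation}

\emph{Step 3: the endpoints.} Each position is occupied and survives the two thinnings in Lemma~\ref{lem:bag}(a) with probability $1/8$, independently of the data and of the other positions. By the Chernoff bound, fewer than $m$ positions survive with probability at most $e^{-9m/8}\leq e^{-\lambda}$. Jensen's inequality, Lemma~\ref{lem:bag}(a) and the assumptions on $\varphi$ now give
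\[
\E e^{F(0)}\leq1+e^\lambda e^{-\lambda}=2,\qquad \E e^{\lambda-F(1)}\leq1+e^\lambda\cdot2e^{-\lambda}=3 .
\]
By Markov's inequality, with probability at least $1-5e^{-\lambda/8}$,
\begin{equation}\label{eq:gap}
S_Y-S_X\geq3\lambda/4 .
\end{equation}

\emph{Step 4: generalisation.} We compare $S_Y$ with $MQg_0$ by applying Jensen's inequality along the interpolation, as in the Maurey--Pisier argument \citep{pisier,ivv}. Fix $\theta=1/384$ and $\sigma\in\{-1,1\}$. Put $y_i(x)=2\sigma\theta\sqrt t\,d_i(x)$ and
\[
\Xi(t,\omega)=\sum_i\{y_i(Y_i)-3y_i(Y_i)^2-Qy_i+Qy_i^2\}.
\]
Fix $t$ and $\omega$. Only positions with $\omega_i=*$ contribute to this sum. Conditionally on $W$, the corresponding $Y_i$ are independent with law $Q$, and the functions $y_i$ are fixed. Hence \eqref{eq:selfnorm} gives $\E e^{\Xi(t,\omega)}\leq1$.

Since $dt/(2\sqrt t)$ is a probability measure on $[0,1]$, the variable $A_\sigma=\int_0^1\E_t\Xi(t,\omega)\,dt/(2\sqrt t)$ also satisfies $\E e^{A_\sigma}\leq1$. Explicitly,
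\[
A_\sigma=\sigma\theta(S_Y-MQg_0)+2\theta^2\int_0^1\sqrt t\;\E_t\sum_i\{Qd_i^2-3d_i(Y_i)^2\}\,dt .
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality respectively,
\[
\int_0^1\sqrt t\;\E_t\sum_id_i(Y_i)^2\,dt\leq4\lambda\int_0^1\frac{dt}{\sqrt t}=8\lambda,\qquad
MQg_0^2\leq2\int_0^1\sqrt t\;\E_t\sum_iQd_i^2\,dt .
\]
Thus $A_\sigma\geq\sigma\theta(S_Y-MQg_0)+\theta^2MQg_0^2-48\theta^2\lambda$. With probability at least $1-2e^{-\theta\lambda/8}$, both $A_1$ and $A_{-1}$ are at most $\theta\lambda/8$. In that case
\[
|S_Y-MQg_0|+\theta MQg_0^2\leq\lambda/8+48\theta\lambda=\lambda/4 .
\]
The same argument applies with $(X,P,1-t)$ in place of $(Y,Q,t)$. Combining these bounds with \eqref{eq:gap}, we have with probability at least $1-9e^{-\lambda/3072}$ that
\begin{equation}\label{eq:exact}
Qg_0-Pg_0\geq\frac{\lambda}{128m},\qquad \max\{Pg_0^2,Qg_0^2\}\leq\frac{3\lambda}m .
\end{equation}

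\emph{Step 5: Monte Carlo evaluation.} Approximate $Z(w)$ by $\tilde Z(w)$, using $J$ independent subsets for the outer expectation in \eqref{eq:Z} and $J$ for each inner expectation. The inner averages lie in $[1,e^\lambda]$, where the reciprocal is $1$-Lipschitz. The outer average lies in $[e^{-\lambda},1]$, where the logarithm is $e^\lambda$-Lipschitz. Hence $\E|\tilde Z(w)-Z(w)|\leq e^\lambda(e^\lambda+1)/\sqrt J\leq2e^{2\lambda}/\sqrt J$.

Draw $J$ independent triples $(t,\omega,i)$, with $t$ and $i$ uniform. Let $g(x)$ be the average of the corresponding values $d_i(x;W)$, computed with $\tilde Z$ in place of $Z$, and then clipped to $[-1,1]$. The same random draws are used for every $x$. For each $x$ and each realisation of the data, $\E|g(x)-g_0(x)|\leq5e^{2\lambda}/\sqrt J$.

Take $J=\lceil(4000me^{3\lambda})^2\rceil$. By Fubini's theorem and Markov's inequality, $(P+Q)|g-g_0|\leq\lambda/(400m)$ with probability at least $1-e^{-\lambda}$. Together with \eqref{eq:exact} and $|g^2-g_0^2|\leq2|g-g_0|$, this proves the stated bounds. Computing $g(x)$ takes at most $2J^3$ evaluations of $\varphi$. \qed

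\subsection{Auxiliary lemmas}

Throughout this subsection, $0<\delta\leq1/20$. Let $b_0$ be the least integer with $\sum_{b=1}^{b_0}1/b\geq4096/\delta^2$. The first lemma shows that a test remains accurate under tilted distributions after a light truncation.

\begin{lemma}\label{lem:tilt}
Let $I=K/m\leq1$, and suppose that $P^m(\varphi=1)$ and $Q^m(\varphi=0)$ are at most $e^{-(1-\delta)K}$. Let $R=vP$ and $R'=v'Q$ be probability measures with $\KL(R\|P)$ and $\KL(R'\|Q)$ at most $(1-4\delta)I$. Then there is $b\in[b_0]$ such that the following holds with $\lambda=\delta^2K/(4b)$, for all $\Gamma,\Gamma'\in[e^b,e^{b+1}]$.
\begin{enumerate}
\item[(a)] The masses $p=P(v-\Gamma)_+$ and $p'=Q(v'-\Gamma')_+$ satisfy $p+p'\leq\lambda/(512m)$.
\item[(b)] The laws $\tilde R=\min(v,\Gamma)P/(1-p)$ and $\tilde R'=\min(v',\Gamma')Q/(1-p')$ satisfy $\tilde R^m(\varphi=1)\leq e^{-\lambda}$ and $(\tilde R')^m(\varphi=0)\leq e^{-\lambda}$.
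\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(y)=y\log y-y+1\geq0$, so that $\KL(R\|P)=P\chi(v)$. For $y\geq0$,
\[
\sum_{b\geq1}(y-e^b)_+\leq\int_0^\infty(y-e^b)_+\,db\leq\chi(y).
\]
Hence $\sum_{b\geq1}\{P(v-e^b)_++Q(v'-e^b)_+\}\leq2I$. By the choice of $b_0$, there is $b\in[b_0]$ for which the $b$th term is at most $\delta^2I/(2048b)=\lambda/(512m)$. This proves (a).

Put $h=\delta/(2b)$, so that $\Gamma^h\leq e^\delta$. For $0\leq y\leq\Gamma$,
\[
y^{1+h}-1-(1+h)(y-1)\leq h(1+h)e^\delta\chi(y).
\]
Indeed, both sides and their first derivatives vanish at $y=1$, and their second derivatives are ordered on $(0,\Gamma]$. Let $\bar v=\min(v,\Gamma)$. We have $P\bar v\leq1$, $\chi(\bar v)\leq\chi(v)$ and $e^\delta(1-4\delta)\leq1-3\delta$. It follows that $P\bar v^{1+h}\leq\exp\{h(1+h)(1-3\delta)I\}$. By H\"older's inequality and $(1-\delta)/(1+h)\geq1-2\delta$,
\begin{align*}
\tilde R^m(\varphi=1)&\leq(1-p)^{-m}(P\bar v^{1+h})^{m/(1+h)}\,P^m(\varphi=1)^{h/(1+h)}\\
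&\leq\exp\{2pm+h(1-3\delta)K-h(1-2\delta)K\}=e^{2pm-2\lambda}\leq e^{-\lambda}.
\end{align*}
The bound for $\tilde R'$ follows in the same way.
\end{proof}

For bounded $f$ and $s\in[\delta,1-\delta]$, define
\[
G(f,s)=s\log Pe^{f/s}+(1-s)\log Qe^{-f/(1-s)},\qquad G^*(f)=\min_{u\in[0,1],\,s\in[\delta,1-\delta]}G(uf,s).
\]
Let $R_{f,s}\propto e^{f/s}P$ and $R'_{f,s}\propto e^{-f/(1-s)}Q$ be the associated tilted laws.

\begin{lemma}\label{lem:balance}
If $(u,s)$ attains $G^*(f)$, then $k=\KL(R_{uf,s}\|P)$ and $k'=\KL(R'_{uf,s}\|Q)$ are both at most $-G^*(f)/(1-\delta)$.
\end{lemma}

\begin{proof}
Write $G=G(uf,s)$. Direct differentiation gives
\[
\partial_uG=R_{uf,s}f-R'_{uf,s}f,\qquad \partial_sG=k'-k,\qquad sk+(1-s)k'=u\,\partial_uG-G .
\]
At the minimiser $u\,\partial_uG\leq0$, so $sk+(1-s)k'\leq-G^*(f)$. This suffices if $k=k'$. If $k>k'$, then $\partial_sG<0$, which forces $s=1-\delta$. If $k<k'$, then $s=\delta$. In either case the larger divergence has weight $1-\delta$, and the result follows.
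\end{proof}

\subsection{The proof of Theorem~\ref{thm:score}}\label{app:score}

By rescaling $\delta$, it is enough to take $\delta\leq1/20$ and prove \eqref{eq:mgf} with $1-9\delta$ in place of $1-\delta$. Below, $c$ and $C'$ denote positive constants that depend only on $\delta$ and may change between appearances. The constant $C$ in the theorem is chosen last. Put
\[
\varepsilon=\frac{\delta}{20000},\qquad c_1=\frac{\varepsilon\delta^2}{16000\,b_0},\qquad L=\lceil1/c_1\rceil .
\]
If $\|f\|_\infty\leq L$, then $G(uf,s)$, $\KL(R_{uf,s}\|P)$ and $\KL(R'_{uf,s}\|Q)$ are $C'$-Lipschitz in $(u,s)$, uniformly in $f$, $P$ and $Q$. We may therefore fix a grid $\mathcal G\subset[0,1]\times[\delta,1-\delta]$ of at most $C'n^2$ points such that rounding $(u,s)$ to $\mathcal G$ changes each of these quantities by at most $c_1/n$. Note that $c_1\leq\delta$.

\medskip
\emph{Step 1: the procedure.} Reserve $\lfloor D/2\rfloor$ observations of each sample for validation. Divide the rest into as many disjoint \emph{trials} as possible. A trial consists of observations $z_1,\ldots,z_n$ from the first sample, together with $L$ batches of $\lceil128e^{b_0+1}\rceil n$ observations from each sample. There are at least $cD/n$ trials.

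In each trial, and for each $m_0\in[n-1]$, put $m=\max(m_0,K)$ and
\[
\varphi(x_1,\ldots,x_m)=\psi(z_1,\ldots,z_{n-m_0},x_1,\ldots,x_{m_0}).
\]
Start from $\mathcal F_0=\{0\}$. For $k\in[L]$, form $\mathcal F_k$ by carrying out the following two operations for every $f\in\mathcal F_{k-1}$, $(u,s)\in\mathcal G$, $b\in[b_0]$ and integers $j,j'$ of absolute value at most $b_0+1+L/\delta$.
\begin{enumerate}
\item[(i)] Independently retain each $x$ in the $k$th batch of the first sample with probability $\min\{1,e^{uf(x)/s-j}\}$, and each $y$ in the $k$th batch of the second sample with probability $\min\{1,e^{-uf(y)/(1-s)-j'}\}$.
\item[(ii)] If at least $32m$ points are retained from each batch, apply Lemma~\ref{lem:weak} to the first $32m$ of each, with $\lambda=\delta^2K/(4b)$. Call the result $g$, and put $uf+\varepsilon g$ into $\mathcal F_k$.
\end{enumerate}
Here $1\leq\lambda\leq m$ once $C$ is large, and every function constructed is bounded by $L$.

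The \emph{candidates} are the pairs $(uf+a,s)$, where $f$ belongs to any of the sets $\mathcal F_k$, $(u,s)\in\mathcal G$, and $a$ is an integer multiple of $\delta^2/n$ with $|a|\leq L+1$. There are at most $D^{C'}$ candidates in all. For a candidate $(f,s)$, let
\[
\xi_0=e^{f/s}-1,\qquad \xi_1=e^{-f/(1-s)}-1,\qquad V(f,s)=\max\bigl\{\hat P(\xi_0+3\vartheta\xi_0^2),\ \hat Q(\xi_1+3\vartheta\xi_1^2)\bigr\}.
\]
Here $\hat P$ and $\hat Q$ are the empirical laws of the validation samples. The constant $\vartheta>0$ depends only on $\delta$. It is small enough that $\vartheta|\xi_0|$ and $\vartheta|\xi_1|$ never exceed $1/3$, and is restricted further in Step~4.

Put $\zeta=\delta K/(9n)$. \Score\ returns the function of a candidate minimising $V$ if the minimum is less than $-\zeta$, and returns $\varnothing$ otherwise. It is a black-box procedure, and the bound on the number of evaluations follows from Lemma~\ref{lem:weak}.

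\medskip
\emph{Step 2: one round makes progress.} Suppose that $I=I(P,Q)>0$, and let $m_0$ be the smallest lag, so that $I=K/m\geq1/n$. Fix a trial. By Markov's inequality, with probability at least $1-2e^{-\delta K}$ over $z_1,\ldots,z_n$, both error probabilities of $\varphi$ are at most $e^{-(1-\delta)K}$. Fix such $z_1,\ldots,z_n$.

We select $f_k\in\mathcal F_k$ recursively, starting from $f_0=0$ and stopping as soon as $G^*(f_k)\leq-(1-6\delta)I$. The selection uses $P$ and $Q$, and serves only for the analysis. Condition on the first $k-1$ rounds, write $f=f_{k-1}$, and suppose that we have not stopped.

By Lemma~\ref{lem:balance}, both divergences at a minimiser for $G^*(f)$ are at most $(1-5\delta)I$. Rounding gives $(u,s)\in\mathcal G$ such that $G(uf,s)\leq G^*(f)+c_1I$ and such that $R=R_{uf,s}$ and $R'=R'_{uf,s}$ satisfy the assumptions of Lemma~\ref{lem:tilt}. Take $b$ and $\lambda$ from that lemma. Choose $\Gamma,\Gamma'\in[e^b,e^{b+1}]$ so that
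\[
j=\log\Gamma+\log Pe^{uf/s}\qquad\text{and}\qquad j'=\log\Gamma'+\log Qe^{-uf/(1-s)}
\]
are integers. These integers lie in the permitted range. None of the choices depends on the $k$th batches.

For these parameters, the retention probabilities in (i) are $\min(v,\Gamma)/\Gamma$ and $\min(v',\Gamma')/\Gamma'$. Given which indices are retained, the retained points are therefore independent with laws $\tilde R$ and $\tilde R'$. Each index is retained with probability at least $e^{-b_0-1}/2$. By the Chernoff bound, both batches yield at least $32m$ points except with probability $2e^{-8n}$.

By Lemmas~\ref{lem:tilt}(b) and~\ref{lem:weak}, except with a further probability $10e^{-\lambda/3072}$, the function $g$ satisfies the bounds of Lemma~\ref{lem:weak} for $(\tilde R,\tilde R')$. Now $R-(1-p)\tilde R$ is a non-negative measure of mass $p$. Hence $|Rg-\tilde Rg|\leq2p$ and $Rg^2\leq\tilde Rg^2+p$, and similarly for $R'$. By Lemma~\ref{lem:tilt}(a),
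\begin{equation}\label{eq:edge}
R'g-Rg\geq\frac{\lambda}{1000m},\qquad \max\{Rg^2,R'g^2\}\leq\frac{5\lambda}m .
\end{equation}

Set $f_k=uf+\varepsilon g$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$,
\begin{align*}
G(f_k,s)-G(uf,s)&=s\log Re^{\varepsilon g/s}+(1-s)\log R'e^{-\varepsilon g/(1-s)}\\
&\leq-\frac{\varepsilon\lambda}{1000m}+\frac{10\varepsilon^2\lambda}{\delta m}=-\frac{\varepsilon\lambda}{2000m}\leq-2c_1I .
\end{align*}
Therefore $G^*(f_k)\leq G^*(f_{k-1})-c_1I$. The densities $v$ and $v'$ are at least $e^{-2L/\delta}$, so \eqref{eq:edge} also gives $(P+Q)g^2\leq C'I$.

\medskip
\emph{Step 3: a good candidate exists.} We have $G^*(0)=0$ and $Lc_1\geq1$. Unless one of the exceptional events above occurs, the recursion therefore stops within $L$ rounds, at a function $f$ with $G^*(f)\leq-(1-6\delta)I$ and $(P+Q)f^2\leq C'I$. The exceptional events have total probability at most
\[
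2e^{-\delta K}+L\bigl\{2e^{-8n}+10e^{-\delta^2K/(12288\,b_0)}\bigr\}\leq e^{-cK},
\]
because $C\leq K\leq n$. The trials are independent, so all of them fail with probability at most $e^{-cKD/n}\leq\eta/2$.

Take $f$ from a successful trial, and $(u,s)\in\mathcal G$ with $G(uf,s)\leq-(1-7\delta)I$. Put $\Lambda=\log Pe^{uf/s}$, $\Lambda'=\log Qe^{-uf/(1-s)}$ and $a=s(1-s)(\Lambda'-\Lambda)$. Then
\[
\Lambda+a/s=\Lambda'-a/(1-s)=G(uf,s).
\]
Also $|a|\leq L$ and $|a|\leq C'(P+Q)|f|\leq C'\sqrt I$. Rounding $a$ to a multiple of $\delta^2/n$ changes the first two expressions in the display by at most $\delta I$. We obtain a candidate $(f^\circ,s)$ whose functions $\xi_0^\circ$ and $\xi_1^\circ$ satisfy
\begin{equation}\label{eq:good}
\max\{P\xi_0^\circ,Q\xi_1^\circ\}\leq e^{-(1-8\delta)I}-1,\qquad \max\{P(\xi_0^\circ)^2,Q(\xi_1^\circ)^2\}\leq C_2I .
\end{equation}
The constant $C_2$ depends only on $\delta$, and not on $\vartheta$.

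\medskip
\emph{Step 4: validation.} Require also that $7\vartheta C_2\leq\delta/9$, and condition on the candidates. Inequality \eqref{eq:selfnorm} with $y=-\vartheta\xi_0$, and the bound $e^y\leq1+y+y^2$, give respectively
\[
Pe^{-\vartheta(\xi_0+3\vartheta\xi_0^2)}\leq e^{-\vartheta P\xi_0},\qquad Pe^{\vartheta(\xi_0+3\vartheta\xi_0^2)}\leq e^{\vartheta P\xi_0+7\vartheta^2P\xi_0^2}.
\]
By Markov's inequality, each of the two inequalities
\begin{equation}\label{eq:valid}
P\xi_0-\zeta\leq\hat P(\xi_0+3\vartheta\xi_0^2)\leq P\xi_0+7\vartheta P\xi_0^2+\zeta
\end{equation}
fails with probability at most $e^{-\vartheta\zeta\lfloor D/2\rfloor}$. The same is true for $Q$ and $\xi_1$. Hence all these inequalities hold for all candidates except with probability $4D^{C'}e^{-cKD/n}$, which is at most $\eta/2$ when $C$ is large. We work on the event that they hold.

Suppose that $P=Q$. Since $s\xi_0+(1-s)\xi_1\geq f-f=0$, every candidate has $\max\{P\xi_0,Q\xi_1\}\geq0$, and hence $V\geq-\zeta$. This proves (a).

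Suppose that $I>0$ and that a candidate satisfying \eqref{eq:good} exists. Since $\zeta\leq\delta I/9$ and $I\leq1$,
\[
\min V\leq e^{-(1-8\delta)I}-1+2\delta I/9\leq-(1-8\delta)I/2+2\delta I/9<-\zeta .
\]
So \Score\ returns the function of some candidate $(f,s)$. By \eqref{eq:valid},
\[
\max\{Pe^{f/s},Qe^{-f/(1-s)}\}\leq1+\min V+\zeta\leq e^{-(1-8\delta)I}+\delta I/3\leq e^{-(1-9\delta)I}.
\]
This proves (b). \qed

\subsection{The proof of Theorem~\ref{thm:main}}

Since $D\leq n^*$, we may choose $C$ so that Theorem~\ref{thm:score} applies with $\eta/n^*$ in place of $\eta$. Let $j_r=\lceil\tau_r/D\rceil$, so that $\tau_r\in\mathcal B_{j_r}$. The spacing condition gives $j_1\geq6$, $j_{r+1}-j_r\geq6$ and $j_\nu\leq\lfloor n^*/D\rfloor-5$.

If $j$ lies in none of the intervals $[j_r-2,j_r+1]$, then $\mathcal B_{j-1}$ and $\mathcal B_{j+2}$ lie in the same segment, and Theorem~\ref{thm:score}(a) applies. If $j\in\{j_r-1,j_r\}$, then these blocks contain samples from $P_{r-1}$ and $P_r$, and Theorem~\ref{thm:score}(b) applies. Let $\Omega$ be the event that all these conclusions hold. By a union bound, $\PP(\Omega)\geq1-\eta$.

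On $\Omega$, the flagged indices form exactly $\nu$ runs. The $r$th run contains $\{j_r-1,j_r\}$ and is contained in $[j_r-2,j_r+1]$. Hence $\hat\nu=\nu$, and the second index of the $r$th run is $j_r-1$ or $j_r$.

Fix one of these two values of $j$, so that $\tau_r\in\mathcal W=\mathcal B_j\cup\mathcal B_{j+1}$. The output $f_j$ is independent of the data in $\mathcal W$. Condition on it, and suppose that it satisfies \eqref{eq:mgf}. Then
\[
\exp\{(S_{\tau_r}-S_{\tau_r-k})/s\}\qquad\text{and}\qquad\exp\{(S_{\tau_r}-S_{\tau_r+k})/(1-s)\}
\]
are non-negative supermartingales in $k$, for as long as the indices remain in $\mathcal W$. Their means at $k=\ell$ are at most $e^{-(1-\delta)I_r\ell}$. If $S_u\leq S_{\tau_r}$ for some $u\in\mathcal W$ with $|u-\tau_r|\geq\ell$, then one of them is at least $1$ at some $k\geq\ell$. By the maximal inequality, this has probability at most $2e^{-(1-\delta)I_r\ell}$. Summing over the two values of $j$ gives the bound. The number of evaluations follows from Theorem~\ref{thm:score}. \qed

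\subsection{The proof of Proposition~\ref{prop:lower}}

(a) Take $P=\mathcal N(0,1)$ and $Q=\mathcal N(\Delta,1)$ with $\Delta=\sqrt{8K/m}$. Let $\psi=1$ when the mean of the last $m$ entries exceeds $\Delta/2$. At lag $m$, both errors equal $\Phi(-\sqrt{2K})\leq e^{-K}$. A set within $\ell$ consecutive integers cannot contain both $\tau$ and $\tau+\ell$, so it defines a test between these locations. This is a test between $P^\ell$ and $Q^\ell$. By the Neyman--Pearson lemma, its errors sum to at least $2\Phi(-\Delta\sqrt\ell/2)$.

(b) Let $P$ and $Q$ be the point masses at $0$ and $1$, and let $\psi$ be the indicator of $(0,1,\ldots,1)$. Then $\alpha=\beta_{n-1}=0$. If the data contain fewer than $n-1$ ones, every evaluation of $\psi$ returns $0$.

(c) Take $P=\mathcal N(0,1)$ and $Q=\mathcal N(\Delta,1)$ with $\Delta=\sqrt{32K/n}$. Let $\psi=1$ when the means of the two halves of the window differ by more than $\Delta/2$. At lag $n/2$, all errors are at most $2\Phi(-\sqrt{2K})\leq e^{-K}$. Split the sequence into $k+2$ blocks of length $h$, and give law $Q$ to one of the $k$ interior blocks, chosen uniformly. The $\chi^2$-divergence of this mixture from $P^{n^*}$ is $(e^{h\Delta^2}-1)/k\leq k^{-1/2}$. The total variation distance is therefore at most $k^{-1/4}$.

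(d) Let $P$ be the point mass at $0$, and let $Q$ be uniform on $[m]$. Let $\psi(\boldsymbol x)=1$ exactly when $\boldsymbol x$ consists of zeros followed by $k$ non-zero entries, with $y\leq k<y+m$, where $y$ is the first non-zero entry. Then $\alpha=\beta_m=0$.

Since $2m\leq n$, the window ending at time $t$ has label $1$ if and only if $0\leq t-(\tau+X_{\tau+1})<m$. All labels of contiguous windows are thus functions of $\tau+X_{\tau+1}$. The pair $(\tau,X_{\tau+1})$ is uniform on $m^2$ values, and its sum takes $2m-1$ values. Given any auxiliary randomness, the procedure succeeds on at most $\ell$ pairs for each value of the sum. Its success probability is therefore at most $2\ell/m$.

For the last claim, replace $X_i$ by $(X_i,U_i,U_{i+1})$, where the $U_i$ are independent and uniform on $[0,1]$. The new sequence is $1$-dependent. Modify $\psi$ to return $0$ unless the third coordinate of each entry equals the second coordinate of the next. Labels of contiguous windows are unchanged, and almost surely every other input has label $0$. \qed

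\subsection{The proof of Corollary~\ref{cor:erm}}

Choose $0<\kappa<\min(a^2/48,a/4)$. For large $n$, the bound \eqref{eq:erm} is at most $n^{-2\kappa}$. Condition on training data for which this bound holds. The right-hand side of \eqref{eq:markov} is then at most $2n^{-\kappa}$.

Call a pair of means \emph{bad} if $h_{\mathrm{ERM}}$ does not detect it with any lag $m\leq A\log(n)/\Delta^2$. By \eqref{eq:markov} and the second condition in \eqref{eq:prior}, bad pairs have probability at most $2An^{-\kappa}$ under $\pi$. Hence, except with probability $2A^2\nu n^{-\kappa}$, none of the pairs $(\mu^{(r-1)},\mu^{(r)})$ is bad. In that case
\[
I_r\geq\min\Bigl\{1,\frac{K\Delta_r^2}{A\log n}\Bigr\}\geq2c\min(\Delta_r^2,1)\qquad\text{for all }r\in[\nu],
\]
where $c>0$ depends only on $a$ and $A$.

For large $n$, the integer $K$ lies in the range required by Theorem~\ref{thm:main}. Also $D=O(n)$, since $\log(n^*/\eta)\leq(A+1)\log n$. The result follows by applying that theorem conditionally on the training data and the means, with $\ell=\lceil x/\min(\Delta_r^2,1)\rceil$. \qed

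\subsection{The proof of Proposition~\ref{prop:online}}

We use $\log2\leq\delta K/2$ in the first two parts.

(a) For each $m$, the $q$ inputs are independent with law $P^n$. A union bound over $m$ and over subsets of the inputs bounds the alarm probability by $n2^qe^{-(1-\delta)qK}\leq ne^{-(1-2\delta)qK}\leq1/\gamma$.

(b) At time $\tau+qm$, the $q$ inputs for lag $m$ are independent with law $P^{n-m}\otimes Q^m$. More than $\delta q$ of them receive the label $0$ with probability at most $2^qe^{-\delta qK}\leq e^{-\delta qK/2}\leq\gamma^{-\delta/2}$.

(c) On $\{0,1\}$, let $P(\{0\})=e^{-K/m}$ and $Q(\{0\})=1$. Let $\psi=1$ when the last $m$ entries are zero, so that $\alpha=e^{-K}$ and $\beta_m=0$. The law of the first $\tau+w$ observations has density at most $e^{wK/m}$ with respect to $P^{\tau+w}$. Under $P^{\tau+w}$, an alarm in $(\tau,\tau+w]$ has probability at most $w/\gamma$. \qed

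\end{document}
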